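# ESTIMATING AN UPPER SEMICONTINUOUS CONVEX PARAMETER OF A STATIONARY SOURCE BY AN APPROXIMATE REVERSE SUBMARTINGALE

Claude

*Autonomous unpublished manuscript*

> Let $F$ be an upper semicontinuous convex function, with values in $[0,1]$, on the stationary sources over a finite alphabet. We construct an estimator that converges almost surely to $F(\mu)$ for every ergodic $\mu$. Under every stationary source, its successive values lie within prescribed $L^1$ distances of a $[0,1]$-valued reverse submartingale. For the normalized entropy rate this is best possible: every consistent estimator approximately reproduces any finite submartingale of this kind on some ergodic Markov source. Hence, for entropy, the minimax probability of at least $j$ upcrossings of $(\alpha,\beta)$, $0<\alpha<\beta<1$, is exactly $((1-\beta)/(1-\alpha))^j$, and the minimax expected number of $\varepsilon$-jumps is $2\varepsilon^{-2}+O(\varepsilon^{-1})$. We also determine which bounded parameters have a consistent estimator whose jump counts are tight over all ergodic sources.

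*AMS 2020 subject classifications.* Primary 62M09, 60G10; secondary 60G42, 94A17.

*Key words and phrases.* Ergodic source, almost sure estimation, reverse submartingale, upcrossings, entropy rate.

Fix an alphabet $A$ with $a$ letters, $2\le a<\infty$. Write $X_1,X_2,\dots$ for the coordinates of $A^\infty$, $X^n$ for $(X_1,\dots,X_n)$, and $T$ for the shift. The stationary probability measures on $A^\infty$, or *sources*, form a weakly compact convex set $\mathcal P$. The ergodic ones form the subset $\mathcal P_e$. We write $\mu(f)$ or $E_\mu f$ for $\int f\,d\mu$, and $\|f\|$ for the supremum norm. The entropy rate $H(\mu)$ is taken to base $a$, so that $0\le H\le1$. A *Markov source* may have any finite order.

An *estimator* is a sequence $Y$ of functions $Y_n:A^n\to R$, and $Y_n$ also stands for $Y_n(X^n)$. A *reverse submartingale* is a sequence $M_1,M_2,\dots$ adapted to decreasing $\sigma$-fields $\mathcal G_k$, with $E[M_k\mid\mathcal G_{k+1}]\ge M_{k+1}$. Let $\mathcal M$ be the class of those with values in $[0,1]$. A finite one is regarded as a member of $\mathcal M$ by repeating its last term.

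Two counts measure the fluctuation of a real sequence $y$. The number of upcrossings $U_{\alpha,\beta}(y)$ is the supremum of the $m$ for which there are $s_1<t_1<\dots<s_m<t_m$ with $y_{s_i}<\alpha$ and $y_{t_i}>\beta$. The number of jumps $N_\varepsilon(y)$ is the supremum of the $m$ for which there are $s_1<t_1\le s_2<\dots\le s_m<t_m$ with $|y_{t_i}-y_{s_i}|>\varepsilon$.

An upper semicontinuous convex $F:\mathcal P\to R$ is bounded (Lemma 1), so we may scale it to take values in $[0,1]$. Put $\bar F(\mu)=\int F\,d\lambda_\mu$, where $\lambda_\mu$ is the ergodic decomposition of $\mu$. Then $\bar F=F$ on $\mathcal P_e$. If $F$ is affine, then $\bar F=F$ everywhere (Jacobs (1962); Corollary 2 of Kieffer (1979)).

There are three main results.

**THEOREM 1.** *Let $F:\mathcal P\to[0,1]$ be upper semicontinuous and convex, and let $\delta_1,\delta_2,\dots$ be any positive numbers. There are integers $1=n_1<n_2<\cdots$ and an estimator $Y$, with $Y_n=Y_{n_k}\in[0,1+\delta_k]$ for $n_k\le n<n_{k+1}$, such that:*

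(a) *$Y_n\to F(\mu)$ a.s. $[\mu]$, for every $\mu\in\mathcal P_e$.*

(b) *$E_\mu Y_n\downarrow\bar F(\mu)\ge F(\mu)$, for every $\mu\in\mathcal P$.*

(c) *For every $\mu\in\mathcal P$ there is $M\in\mathcal M$, defined on an extension of $(A^\infty,\mu)$, with*
$$E|Y_{n_k}-M_k|\le\delta_k,\qquad k=1,2,\dots.$$

**THEOREM 2.** *Let $Y$ be any estimator that converges in probability to $H(\mu)$ for every ergodic Markov source $\mu$. Let $M\in\mathcal M$, $K\ge1$ and $\delta>0$. There are an ergodic Markov source $\mu$, times $n_1<\dots<n_K$, and a coupling of $(M_1,\dots,M_K)$ with the $\mu$-law of $(Y_{n_1},\dots,Y_{n_K})$, such that*
$$\Pr\Big[\max_{k\le K}|Y_{n_k}-M_k|>\delta\Big]<\delta .$$

**THEOREM 3.** *For a bounded $F:\mathcal P_e\to R$ the following are equivalent.*

(a) *Some estimator $Y$ converges in probability to $F(\mu)$ for every $\mu\in\mathcal P_e$, and $\lim_{m\to\infty}\sup_{\mu\in\mathcal P_e}\mu[N_\varepsilon(Y)\ge m]=0$ for each $\varepsilon>0$.*

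(b) *Some estimator $Y$ converges almost surely to $F(\mu)$ for every $\mu\in\mathcal P_e$, and for each $\varepsilon>0$ there is $c>0$ with $\sup_{\mu\in\mathcal P}E_\mu e^{cN_\varepsilon(Y)}<\infty$.*

(c) *$F$ is a uniform limit on $\mathcal P_e$ of differences of upper semicontinuous convex functions $\mathcal P\to R$.*

Theorem 1 strengthens Theorem 2 of Kieffer (1979). Under the same hypotheses, that theorem gives $Y_n\to F(\mu)$ in $L^1$ and $\limsup Y_n=F(\mu)$ a.s. for ergodic $\mu$. It also gives $E_\mu Y_n\ge F(\mu)$ on $\mathcal P$ and, when $F$ is affine, $E_\mu Y_n\downarrow F(\mu)$ on $\mathcal P$. Parts (a) and (b) contain all of this. They also answer Kieffer's question whether the convergence can be made almost sure, as Bailey (1976) had shown for entropy. On general families of ergodic sources, estimation in probability does not imply almost sure estimation (Yao (2026)).

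The main point, however, is (c). It carries fluctuation inequalities for bounded submartingales over to the estimator, uniformly in the source and with arbitrarily small loss. Theorem 2 shows that for entropy no better inequalities are available. This optimality concerns the worst $F$, and a particular $F$ may allow less fluctuation. Like Kieffer's, our estimator is nonrandomized and is updated only at sparse times. No rate of convergence is claimed.

For independent observations, a convex function of the empirical distribution is exactly a reverse submartingale; see Manole and Ramdas (2023). For stationary observations, upcrossing inequalities for ergodic averages go back to Bishop (1966), and Ivanov (1996) obtained the martingale bound for averages of nonnegative functions. Jones, Kaufman, Rosenblatt and Wierdl (1998) compared ergodic averages with martingales through a square function, which gives jump inequalities up to constant factors. The work closest to our corollaries is that of Hochman (2009). He proved exponential upcrossing bounds, without optimal constants, for subadditive processes, for the Shannon–McMillan–Breiman theorem, and for Kolmogorov complexity per letter. The last of these is an entropy estimator in the present sense. Corollary 2 finds the exact minimax bound for entropy and shows that it is available for every $F$ in Theorem 1.

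We first draw three consequences of Theorems 1 and 2. In all three, $F:\mathcal P\to[0,1]$ is upper semicontinuous and convex. Entropy is such a function.

**COROLLARY 1.** *Let $\varphi:R^r\to R$ be bounded and uniformly continuous, and put $\Phi(y)=\sup_{i_1\le\dots\le i_r}\varphi(y_{i_1},\dots,y_{i_r})$. Let $v(F)$ be the infimum of $\sup_{\mu\in\mathcal P_e}E_\mu\Phi(Y)$ over the estimators satisfying* (a) *of Theorem 1. Then*
$$v(F)\le v(H)=\sup_{M\in\mathcal M}E\,\Phi(M).$$

PROOF. The function $\Phi$ is bounded, uniformly continuous in the supremum norm, and unchanged when terms are repeated. In Theorem 1 we have $E\sup_k|Y_{n_k}-M_k|\le\sum\delta_k$, which can be made arbitrarily small. So $v(F)$ and $v(H)$ are at most $\sup_M E\Phi(M)$.

Conversely, $\Phi(M)$ is the increasing limit of its values on initial segments of $M$, and passing to a subsequence of $Y$ cannot increase $\Phi(Y)$. Theorem 2 therefore gives $v(H)\ge E\Phi(M)$ for each $M\in\mathcal M$. ∎

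**COROLLARY 2.** *Let $0<\alpha<\beta<1$ and $\rho=(1-\beta)/(1-\alpha)$.*

(a) *The estimator of Theorem 1 satisfies, for $\mu\in\mathcal P$, $0<\theta<(\beta-\alpha)/2$ and $j\ge k\ge1$,*
$$\mu[U_{\alpha,\beta}(Y)\ge j]\le\Big(\frac{1-\beta+\theta}{1-\alpha-\theta}\Big)^{j-k+1}+\frac1\theta\sum_{i\ge k}\delta_i .$$

(b) *Every entropy estimator as in Theorem 2 has $\sup_{\mu\in\mathcal P_e}\mu[U_{\alpha,\beta}(Y)\ge j]\ge\rho^j$ for all $j\ge1$.*

PROOF. (a) We use the inequality of Dubins (1962): a nonnegative supermartingale makes $j$ or more upcrossings of $(p,q)$, $0<p<q$, with probability at most $(p/q)^j$. See also Neveu (1975), Chapter II.

Outside an event of probability at most $\theta^{-1}\sum_{i\ge k}\delta_i$, we have $|Y_{n_i}-M_i|\le\theta$ for all $i\ge k$. At most $k-1$ upcrossings of $(Y_{n_i})$ use an index $i<k$. So, outside that event, $U_{\alpha,\beta}(Y)\ge j$ implies $U_{\alpha+\theta,\beta-\theta}(M)\ge j-k+1$. Read backward from any finite time, $1-M$ is a nonnegative supermartingale, and these crossings become upcrossings of $(1-\beta+\theta,1-\alpha-\theta)$. Dubins' inequality gives (a).

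(b) Take $0<\alpha'<\alpha$ and $\beta<\beta'<1$, and put $\rho'=(1-\beta')/(1-\alpha')$. Start a chain at $\beta'$. From $\beta'$ it moves to $\alpha'$ with probability $\rho'$, and otherwise to the absorbing state $1$. From $\alpha'$ it returns to $\beta'$. This chain is a submartingale. Its first $2j$ terms, in reverse order, form a member of $\mathcal M$ that equals $(\alpha',\beta',\dots,\alpha',\beta')$ with probability $(\rho')^j$. Apply Theorem 2 and let $\delta\to0$. Then let $\alpha'\to\alpha$ and $\beta'\to\beta$. ∎

Taking $k=1$, then $\theta$ small, and then $\sum\delta_i$ small, we see that the minimax probability for entropy is exactly $\rho^j$. Taking $\delta_i=\exp(-i^3)$ and $k=\lceil\sqrt j\,\rceil$, we get a single estimator of $F$ such that, for every interval,
$$\limsup_{j\to\infty}\ \sup_{\mu\in\mathcal P}\ \mu[U_{\alpha,\beta}(Y)\ge j]^{1/j}\le\rho .$$

EXAMPLE. For binary sources, consider the event that an entropy estimate climbs at least $j$ times from below $1/4$ bit to above $3/4$ bit. Among consistent estimators, its minimax probability is $3^{-j}$.

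**COROLLARY 3.** (a) *With $\delta_k=2^{-k}$, the estimator of Theorem 1 satisfies, for $\mu\in\mathcal P$, $0<\varepsilon<1/4$ and $j=1,2,\dots$,*
$$E_\mu N_\varepsilon(Y)\le\frac2{\varepsilon^2}+\frac{30}\varepsilon,\qquad \mu\big[N_\varepsilon(Y)\ge50j/\varepsilon^2\big]\le2^{1-j}.$$

(b) *Every entropy estimator as in Theorem 2 satisfies, for $0<\varepsilon<1/4$,*
$$\sup_{\mu\in\mathcal P_e}E_\mu N_\varepsilon(Y)\ge\frac2{\varepsilon^2}-\frac8\varepsilon .$$

PROOF. (a) We first show that every $M\in\mathcal M$ satisfies, for all $\varepsilon>0$,
$$EN_\varepsilon(M)\le2/\varepsilon^2,\qquad \Pr\big[N_\varepsilon(M)\ge j\lceil4/\varepsilon^2\rceil\big]\le2^{-j}.\tag{1}$$
Jump counts are unchanged by time reversal, so it is enough to treat an ordinary submartingale $x_0,\dots,x_n$ in $[0,1]$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $t$ at which the range of $x$ over $[\tau_i,t]$ exceeds $\varepsilon$. Let $C_t=\max\{i:\tau_i\le t\}$. Any pairs $(s_i,t_i)$ as in the definition of $N_\varepsilon$ satisfy $\tau_i\le t_i$, by induction. Hence $N_\varepsilon(x)\le C_n$.

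Let $l_t,u_t$ be the minimum and maximum of $x$ over $[\tau_{C_t},t]$. We use a potential of the type introduced by Azéma and Yor (1979):
$$\Psi_t=x_t^2-\tfrac12(x_t-l_t)^2-\tfrac12(u_t-x_t)^2=(l_t+u_t)x_t-\tfrac12(l_t^2+u_t^2).$$
After $x$ moves, updating the minimum or maximum cannot decrease this expression. If the new range exceeds $\varepsilon$, then $x$ is at one end of it, and resetting $l=u=x$ adds more than $\varepsilon^2/2$. Thus
$$\Psi_{t+1}-\Psi_t\ge(l_t+u_t)(x_{t+1}-x_t)+\tfrac12\varepsilon^2(C_{t+1}-C_t),$$
and $\Psi_t-\varepsilon^2C_t/2$ is a submartingale. We have $\Psi_n\le1$, and $\Psi_{\tau_i}\ge0$ on $\{\tau_i\le n\}$. On that event, the conditional mean of $C_n-i$ given the past at $\tau_i$ is therefore at most $2/\varepsilon^2$. The case $i=0$ gives the first part of (1). Repeated use of Markov's inequality gives the second.

Now take $M$ from Theorem 1, and let $L$ count the $k$ with $|Y_{n_k}-M_k|>\varepsilon^2$. Each index belongs to at most two jumps, so
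$$N_\varepsilon(Y)\le N_{\varepsilon-2\varepsilon^2}(M)+2L.$$
We have $EL\le\sum_k\min(1,2^{-k}\varepsilon^{-2})\le\varepsilon^{-1}\sum_k2^{-k/2}\le3/\varepsilon$. Also $(1-2\varepsilon)^{-2}\le1+12\varepsilon$. These estimates and (1) give the bound on the mean.

For the tail, put $b=\lceil16/\varepsilon^2\rceil$. Then $\Pr[N_{\varepsilon/2}(M)\ge jb]\le2^{-j}$ and $\Pr[L\ge jb]\le\varepsilon^{-2}\sum_{k\ge jb}2^{-k}\le2^{-j}$. Since $\varepsilon-2\varepsilon^2\ge\varepsilon/2$ and $3b\le50/\varepsilon^2$, the tail bound follows.

(b) Fix $d\in(\varepsilon,1/4)$ and an integer $r\ge1$. Start a process $x$ at $d$ and run it in rounds. In each round it performs a symmetric random walk with steps $\pm d/r$ until its range in that round equals $d$. If the round ends below $d$, the process is pushed up to $d$. If it ends above $1-d$, the process stops. This is a submartingale in $[0,1]$. The number $J$ of rounds has finite mean, because a fixed number of consecutive rounds going straight up stops the process. Clearly $N_\varepsilon(x)\ge J$.

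Extending a range of $i$ steps to $i+1$ steps takes mean time $i+1$. So a round has mean length $r(r+1)/2$ and adds $d^2(1+1/r)/2$ to $x^2$ on average. The pushes have total expected size $Ex_\infty-d\le1$, and each adds to $x^2$ at most $2d$ times its size. Optional stopping gives
$$(1-d)^2-d^2\le\tfrac12d^2(1+1/r)\,EJ+2d .$$

Reverse the first $K$ terms of $x$ to obtain $M\in\mathcal M$, and apply Theorem 2. It gives $\sup_{\mu\in\mathcal P_e}E_\mu N_\varepsilon(Y)\ge EN_{\varepsilon+2\delta}(M)-K\delta$. Letting $\delta\to0$ and then $K\to\infty$ shows that the supremum is at least $EJ$. Finally let $r\to\infty$ and $d\downarrow\varepsilon$. ∎

It remains to prove the three theorems. Lemmas 1–4 lead to Theorem 1, and Lemma 5 to Theorem 2.

**LEMMA 1.** *Let $F:\mathcal P\to R$ be upper semicontinuous and convex. Then $F$ is bounded, $F\le\bar F$, and $\bar F$ is affine and upper semicontinuous.*

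PROOF. By compactness $F$ is bounded above. By Baire's theorem, one of the closed sets $\{F\ge-m\}$ contains a neighborhood of some $\mu_0$. For a fixed small $s>0$, this neighborhood contains $(1-s)\mu_0+s\mu$ for all $\mu\in\mathcal P$. Hence $sF(\mu)\ge-m-(1-s)F(\mu_0)$, and $F$ is bounded below.

Give $\mathcal P$ a compatible metric with convex balls. Partition $\mathcal P$ into finitely many Borel sets of diameter at most $1/j$, and move the $\lambda_\mu$-mass of each set to its barycenter. The resulting finitely supported measures $\lambda_j$ have barycenter $\mu$ and tend weakly to $\lambda_\mu$. Convexity and upper semicontinuity give $F(\mu)\le\limsup_j\int F\,d\lambda_j\le\bar F(\mu)$.

If a probability measure $\lambda$ on $\mathcal P$ has barycenter $\mu$, then $\lambda_\mu=\int\lambda_\nu\,d\lambda(\nu)$, by uniqueness of the ergodic decomposition. So $\int\bar F\,d\lambda=\bar F(\mu)$, and in particular $\bar F$ is affine.

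Finally, let $\mu_j\to\mu$. Pass to a subsequence along which $\bar F(\mu_j)$ tends to its upper limit and $\lambda_{\mu_j}$ tends weakly to some $\lambda$. Then $\lambda$ has barycenter $\mu$, and
$$\lim_j\bar F(\mu_j)\le\int F\,d\lambda\le\int\bar F\,d\lambda=\bar F(\mu).\qquad∎$$

DEFINITION. For continuous $g:A^\infty\to R$ and $t>0$, the *Abel mean* of $g$ is
$$S_tg=\sum_{i\ge0}\frac{t^i}{(1+t)^{i+1}}\;g\circ T^i .$$
It is continuous, and $\mu(S_tg)=\mu(g)$ for $\mu\in\mathcal P$. Directly from the series,
$$g-S_tg=t\,\big(S_tg-(S_tg)\circ T\big),\qquad \|S_tg-(S_tg)\circ T\|\le2\|g\|/t.\tag{2}$$

**LEMMA 2.** *If $g$ is continuous and $\mu(g)>0$ for all $\mu\in\mathcal P$, then $S_tg>0$ everywhere for all large $t$.*

PROOF. Suppose that $S_{t_j}g(x_j)\le0$ with $t_j\to\infty$. By (2), any weak limit point $\nu$ of the probability measures $f\mapsto S_{t_j}f(x_j)$ is stationary. But $\nu(g)\le0$, a contradiction. ∎

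The next lemma is the reason for using Abel means. It says that $S_tg$ is nearly the conditional expectation of $g$ given a slightly blurred copy of $S_tg$ together with blurred copies of much slower variables. Without the slower variables, it is a stationary form of the weak calibration of "tracking forecasts" of binary sequences, due to Mannor, Shamma and Arslan (2007). Removing the smoothness requirement on test functions by a small randomization is an idea of Kakade and Foster (2008).

**LEMMA 3.** *Let $\mu\in\mathcal P$. Let $g,V_1,V_2,\dots$ be continuous, and suppose that $Z=S_tg$ takes values in $[0,2]$. Let $w_0,w_1,\dots>0$. Let $\xi_0,\xi_1,\dots$ be uniform on $[0,1]$, independent of each other and of the source. Then every event $B$ in $\sigma(Z+w_0\xi_0,\,V_1+w_1\xi_1,\,V_2+w_2\xi_2,\dots)$ satisfies*
$$\big|E[(g-Z)I_B]\big|\le\frac{2\|g\|^2}{t\,w_0}+2t\sum_{i\ge1}\frac{\|V_i-V_i\circ T\|}{w_i}.$$

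PROOF. The event $B$ says that the generating sequence lies in some Borel set $C\subset R^\infty$. For $z\in R$ and $v\in R^\infty$ define
$$\gamma(z,v)=\Pr[(z+w_0\xi_0,\,v_1+w_1\xi_1,\dots)\in C],\qquad \Gamma(z,v)=\int_0^z\gamma(y,v)\,dy .$$
Translating a uniform law of width $w$ by $s$ changes the probability of any event by at most $|s|/w$. Coupling the coordinates separately gives
$$|\gamma(z,v)-\gamma(z',v')|\le\frac{|z-z'|}{w_0}+\sum_i\frac{|v_i-v_i'|}{w_i}.$$
For $z,z'\in[0,2]$, adding and subtracting $\Gamma(z',v)$ now yields
$$\big|\Gamma(z,v)-\Gamma(z',v')-(z-z')\gamma(z,v)\big|\le\frac{(z-z')^2}{2w_0}+2\sum_i\frac{|v_i-v_i'|}{w_i}.$$

Put $V=(V_1,V_2,\dots)$. Substitute $(z,v)=(Z,V)$ and $(z',v')=(Z\circ T,V\circ T)$, and take expectations. The two terms in $\Gamma$ cancel by stationarity. Multiplying by $t$ and using (2), we obtain the stated bound for $|E[(g-Z)\gamma(Z,V)]|$. By independence, this expectation equals $E[(g-Z)I_B]$. ∎

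The following correction is a variant of the multiplicative Doob decomposition.

**LEMMA 4.** *Let $W_k\in[0,1]$ be adapted to decreasing $\sigma$-fields $\mathcal G_k$. Suppose that $E[(W_{k+1}-W_k)I_B]\le d_k$ for all $k$ and all $B\in\mathcal G_{k+1}$. Then there is $M\in\mathcal M$, on the same space, with $E|M_k-W_k|\le\sum_{j\ge k}d_j$ for all $k$.*

PROOF. Put $D_k=1-W_k$ and $c_k=E[D_k\mid\mathcal G_{k+1}]$. The hypothesis says that $E(c_k-D_{k+1})^+\le d_k$. Let $q_k=\min(1,D_{k+1}/c_k)$, with $q_k=1$ where $c_k=0$. Then $c_kq_k=\min(c_k,D_{k+1})$. Define
$$M_k=1-D_k\prod_{j\ge k}q_j\in[W_k,1].$$
The product is $\mathcal G_{k+1}$-measurable, so
$$E[1-M_k\mid\mathcal G_{k+1}]=c_kq_k\prod_{j>k}q_j\le1-M_{k+1}.$$
Thus $M\in\mathcal M$.

Fix $m$ and let $e_k=E[D_k(1-\prod_{j=k}^mq_j)]$, so that $e_{m+1}=0$. For $k\le m$,
$$e_k=E[c_k-c_kq_k]+E\Big[c_kq_k\Big(1-\prod_{j=k+1}^mq_j\Big)\Big]\le d_k+e_{k+1}.$$
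Hence $e_k\le\sum_{j\ge k}d_j$. As $m\to\infty$, $e_k$ increases to $E(M_k-W_k)$. ∎

PROOF OF THEOREM 1. Choose $\varepsilon_k>0$ with $\varepsilon_k\le\min(1,\delta_k/8)$ and $\varepsilon_{k+1}\le\varepsilon_k/2$.

By Lemma 1, the affine case of Kieffer's theorem, quoted above, applies to $\bar F$. It gives functions $h_n$ of $X^n$ with $\mu(h_n)\downarrow\bar F(\mu)$ for all $\mu\in\mathcal P$. For each $\varepsilon>0$, the compact sets $\{\mu:\mu(h_n)+1/n\ge1+\varepsilon\}$ decrease to the empty set, so they are eventually empty. Let $f_1$ be the constant $1+\varepsilon_1/2$. Taking $f_2,f_3,\dots$ to be a suitable subsequence of $(h_n+1/n)$, we obtain
$$0<\mu(f_{k+1})<\mu(f_k)<1+\varepsilon_k,\qquad \mu(f_k)\downarrow\bar F(\mu),\qquad\mu\in\mathcal P.\tag{3}$$

We construct continuous functions $Z_k$ with $\mu(Z_k)=\mu(f_k)$ on $\mathcal P$. Let $Z_1=f_1$ and $t_1=1$. Suppose that $Z_{k-1}$ and $t_{k-1}$ are given. By (3) and Lemma 2, there is $r$ with $S_r(Z_{k-1}-f_k)>0$. Put
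$$g_k=Z_{k-1}-S_r(Z_{k-1}-f_k).$$
Then $g_k\le Z_{k-1}$ everywhere, and $\mu(g_k)=\mu(f_k)$ on $\mathcal P$. By Lemma 2 and (2), we can choose $t_k\ge t_{k-1}$ so large that $Z_k=S_{t_k}g_k$ satisfies
$$0<Z_k<1+\varepsilon_k,\qquad 2\|g_k\|^2/t_k\le\varepsilon_k^2,\qquad 2t_{k-1}\|Z_k-Z_k\circ T\|\le\varepsilon_k^2.\tag{4}$$

Let $n_1=1$. For $k\ge2$, choose $n_k>n_{k-1}$ so that the oscillation of $Z_k$ on each cylinder of length $n_k$ is less than both $\varepsilon_k$ and $\min_{\mu\in\mathcal P}\mu(f_{k-1}-f_k)$. This minimum is positive by compactness. For $n_k\le n<n_{k+1}$, let $Y_n$ be the maximum of $Z_k$ on the cylinder determined by $X^{n_k}$. None of these choices depends on $\mu$. We have $Z_k\le Y_{n_k}\le Z_k+\varepsilon_k$, which gives the stated range of $Y$. For $k\ge2$,
$$\mu(f_k)\le E_\mu Y_{n_k}\le\mu(f_{k-1})\le E_\mu Y_{n_{k-1}} .$$
With (3) and Lemma 1, this proves (b).

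Fix $\mu\in\mathcal P$ and adjoin independent uniform variables $\xi_k$ on $[0,1]$. Put
$$\mathcal G_k=\sigma(Z_j+\varepsilon_j\xi_j:j\ge k),\qquad W_k=\min(1,Z_k+\varepsilon_k\xi_k).$$
Then $W_k\in[0,1]$ is $\mathcal G_k$-measurable, and $|W_k-Z_k|\le\varepsilon_k$. Let $k\ge2$ and $B\in\mathcal G_k$. Apply Lemma 3 with $g=g_k$, $t=t_k$, $V_i=Z_{k+i}$ and $w_i=\varepsilon_{k+i}$. Since $t_k\le t_{j-1}$ for $j>k$, (4) gives
$$E[(Z_k-Z_{k-1})I_B]\le E[(Z_k-g_k)I_B]\le\varepsilon_k+\sum_{j>k}\varepsilon_j\le2\varepsilon_k .$$
Consequently, for $k\ge1$ and $B\in\mathcal G_{k+1}$,
$$E[(W_{k+1}-W_k)I_B]\le3\varepsilon_{k+1}+\varepsilon_k\le3\varepsilon_k .$$
Lemma 4 supplies $M\in\mathcal M$ with $E|M_k-W_k|\le6\varepsilon_k$. Therefore $E|Y_{n_k}-M_k|\le8\varepsilon_k\le\delta_k$, which is (c).

A bounded reverse submartingale converges almost surely. Since $\sum\varepsilon_k<\infty$, the sequences $Y_{n_k}$ and $Z_k$ converge almost surely to the same limit as $M_k$. By (4), $\|Z_k-Z_k\circ T\|\to0$, so this limit is shift invariant. If $\mu$ is ergodic, the limit is almost surely constant. By bounded convergence, the constant is $\lim\mu(f_k)=F(\mu)$. This proves (a). ∎

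**LEMMA 5.** *Let $\nu$ be a finite mixture of ergodic sources, and let $0\le y\le H(\nu)$. There are ergodic Markov sources $\mu_\ell\to\nu$ with $H(\mu_\ell)\to y$.*

PROOF. Write $y=sH(\nu)$ with $s\in[0,1]$. Form a word $w_\ell$ of length $\ell-\lfloor s\ell\rfloor$ by joining initial segments of fixed typical sequences of the components of $\nu$. Choose the lengths of these segments proportional, up to rounding, to the weights of the components. Consider the random block of length $\ell$ that consists of $\lfloor s\ell\rfloor$ letters drawn from $\nu$, followed by $w_\ell$.

Concatenate independent copies of this block and choose the phase uniformly. The result $\nu_\ell$ is a concatenated-block process (see Shields (1996), Chapter I). It is ergodic, and its entropy rate is the entropy of the block divided by $\ell$, which tends to $y$. The $\nu_\ell$-probability of a fixed word $b$ differs by $O(1/\ell)$ from its expected frequency in one block. That frequency tends to $s\nu(b)+(1-s)\nu(b)$. Thus $\nu_\ell\to\nu$.

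The Markov approximation of $\nu_\ell$ of order $r$ has the same $(r+1)$-dimensional marginal as $\nu_\ell$, and its entropy rate tends to $H(\nu_\ell)$ as $r\to\infty$. It is ergodic, because ergodicity of $\nu_\ell$ makes the chain irreducible on the $r$-words of positive probability. Take $\mu_\ell$ to be such an approximation, with $r\ge\ell$ and entropy error at most $1/\ell$. ∎

The next proof builds a source that resembles different sources at different sample sizes. This device is familiar from impossibility results such as those of Ornstein and Weiss (2007) and Gutman and Hochman (2008). Here it is used to prescribe an entire joint law.

PROOF OF THEOREM 2. Put $\eta=\delta/(2K+3)$. For $k\le K$, let $\mathcal F_k$ be the finite $\sigma$-field generated by $\lfloor M_j/\eta\rfloor$, $k\le j\le K$, and let $m_k=E[M_k\mid\mathcal F_k]$. Let $\mathcal F_{K+1}$ be trivial and $m_{K+1}=0$. Since $\mathcal F_k\subset\mathcal G_k$, we have
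$$|m_k-M_k|\le\eta,\qquad E[m_k\mid\mathcal F_{k+1}]\ge m_{k+1},\qquad k\le K.$$
Atoms of probability zero are ignored below.

By induction on $k\le K+1$, we choose $n_1<\dots<n_k$ and, for each atom $B$ of $\mathcal F_k$, an ergodic Markov source $\mu_B$ with two properties.

(i) $|H(\mu_B)-m_k(B)|\le k\eta$.

(ii) The $\mu_B$-law of $(Y_{n_1},\dots,Y_{n_k})$ can be coupled with the law of $(m_1,\dots,m_k)$ given $B$ so that, with probability at least $1-2k\eta$, we have $|Y_{n_i}-m_i|\le(i+1)\eta$ for all $i\le k$.

For $k=1$, let $\mu_B$ be memoryless with entropy $m_1(B)$. There are finitely many atoms, so a large $n_1$ gives (ii) for all of them.

Suppose that stage $k$ is complete, and let $B$ be an atom of $\mathcal F_{k+1}$. Put $\nu_B=\sum_C\Pr[C\mid B]\,\mu_C$, where $C$ runs over the atoms of $\mathcal F_k$. Entropy is affine, so $H(\nu_B)\ge m_{k+1}(B)-k\eta$. Apply Lemma 5 with $y=\min(H(\nu_B),m_{k+1}(B))$. It gives an ergodic Markov source $\mu_B$ with $|H(\mu_B)-y|\le\eta$, whose $n_k$-dimensional marginal is within $\eta$ of that of $\nu_B$ in total variation. This proves (i).

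Choose $n_{k+1}>n_k$ so that $\mu_B[|Y_{n_{k+1}}-H(\mu_B)|>\eta]\le\eta$ for every $B$. Mixing the couplings of stage $k$ handles the first $k$ coordinates under $\nu_B$. Replacing $\nu_B$ by $\mu_B$ adds at most $\eta$ to the probability of failure. Since $m_{k+1}$ is constant on $B$, the last coordinate adds at most another $\eta$. This proves (ii).

At stage $K+1$ there is only one atom, and we take its source as $\mu$. Combine its coupling with the joint law of $(m_k,M_k)_{k\le K}$. With probability at least $1-2(K+1)\eta>1-\delta$, we then have $|Y_{n_k}-M_k|\le(K+2)\eta\le\delta$ for all $k\le K$. ∎

Theorem 3 is a statistical counterpart of the description of uniform limits of differences of bounded semicontinuous functions by an oscillation index; see Haydon, Odell and Rosenthal (1991).

PROOF OF THEOREM 3. Clearly (b) implies (a).

Assume (c). On $\mathcal P_e$ we can write $F=\sum_iF_i$, where each $F_i$ is a difference of upper semicontinuous convex functions and the numbers $b_i=\sup_{\mathcal P_e}|F_i|$ are summable. Estimate the two terms of $F_i$ by rescaled versions of the estimator in Corollary 3(a). Subtract, and truncate to $[-b_i,b_i]$. Call the result $Y^{(i)}$. Then $Y=\sum_iY^{(i)}$ converges almost surely to $F(\mu)$ for each ergodic $\mu$.

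Truncation does not increase jump counts. Moreover,
$$N_\varepsilon(y+y')\le N_{\varepsilon/2}(y)+N_{\varepsilon/2}(y'),$$
and $N_\varepsilon(y)=0$ when $\sup_n|y_n|\le\varepsilon/2$. So $N_\varepsilon(Y)$ is bounded by a fixed finite sum of jump counts, each with a uniform exponential tail by Corollary 3(a). This proves (b).

Assume (a). After scaling and truncating, we may suppose that $|F|\le1$ and $|Y_n|\le1$. Fix $\varepsilon>0$, and choose $m$ with $\mu[N_\varepsilon(Y)\ge m]\le\varepsilon$ for all $\mu\in\mathcal P_e$. Define an estimator $Q$ as follows. Let $Q_1=Y_1$. Let $Q_{n+1}=Y_{n+1}$ if $|Y_{n+1}-Q_n|>\varepsilon$ and $Q$ has so far changed fewer than $m$ times. Otherwise let $Q_{n+1}=Q_n$. Then $\sum|Q_{n+1}-Q_n|\le2m$ everywhere, so $Q_n$ has a limit $Q_\infty$.

The number of changes is at most $N_\varepsilon(Y)$. Hence, on $\{N_\varepsilon(Y)<m\}$, we have $|Q_n-Y_n|\le\varepsilon$ for all $n$. For ergodic $\mu$, a subsequence of $Y_n$ converges almost surely to $F(\mu)$, so $|Q_\infty-F(\mu)|\le\varepsilon$ almost surely on that event. Thus $|E_\mu Q_\infty-F(\mu)|\le3\varepsilon$ on $\mathcal P_e$.

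Finally, $E_\mu Q_\infty=G(\mu)-G'(\mu)$, where
$$G(\mu)=E_\mu Q_1-\sum_nE_\mu(Q_{n+1}-Q_n)^-,\qquad G'(\mu)=-\sum_nE_\mu(Q_{n+1}-Q_n)^+ .$$
Both are bounded decreasing limits of continuous affine functions on $\mathcal P$, so they are upper semicontinuous and affine. Since $\varepsilon$ is arbitrary, (c) follows. ∎
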